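# To Share or to Rule: A Sharp Capacity Threshold for Equality in Repeated Karma Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karma mechanisms are meant to give equal users equal access to a public resource. We ask whether learning repairs an unequal start. Consider $N$ agents with i.i.d. valuations who compete for $\gamma$ slots using the adaptive karma pacing strategy of Berriaud et al. We show that the largest initial inequality that is repaired under every valuation distribution lies within a factor of 15 of $\big(1-(2\gamma+2)/N\big)^+$. In particular, it is positive exactly when $N\ge 2\gamma+3$, that is, when the resource serves slightly less than half of the population or fewer. With more capacity, an arbitrarily small advantage can persist for exponentially many periods. For $N\le2\gamma+1$, a single distribution sustains every division of the population into two classes. Our convergence results assume no monotonicity of expenditures and no control of hitting times. They rest on a distribution-free inequality for consecutive order statistics.

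## 1 Introduction

When charging money for a public resource is considered unfair, access can be auctioned for a non-tradable currency. In *karma* mechanisms, the winners' payments are handed back to the population, so the currency circulates indefinitely [9]. Berriaud et al. [6] proposed *adaptive karma pacing* for these auctions. Each agent bids its valuation divided by a multiplier, which it raises after spending karma and lowers after gaining it.

One appeal of this strategy is that identical agents should learn the same multiplier, which makes the allocation fair and efficient. The convergence theorem of [6] gives this conclusion if expected karma losses are strongly monotone and a condition on hitting times holds. Convergence theorems for second-price pacing with money likewise place conditions on the expenditures [1, 5].

Karma has no outside value, so agents have no reason to start from the same multiplier. Moreover, an operator chooses the number of slots without knowing the valuation distribution. This raises the question that we study:

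> *How much initial inequality among identical agents is a karma auction guaranteed to repair?*

The answer is not obvious. An aggressive agent wins more often, but when it loses it also raises the price that the others pay. It may therefore take more than its share of the resource while paying only its share of the karma.

### 1.1 Contribution

We determine the repairable inequality up to an absolute constant for all $N$ and $\gamma$.

- **A sharp threshold.** Equality has a basin of attraction common to all valuation distributions if and only if $N\ge2\gamma+3$. Its radius is of order $1-(2\gamma+2)/N$, and tends to $1$ as $\gamma/N\to0$ (Theorem 1).
- **Persistent classes.** For $N\le2\gamma+1$, one distribution has $2^N-2$ unequal traps arbitrarily close to equality. For all $N$ and $\gamma$, a large enough head start can let one agent win almost every auction (Theorem 2).
- **Fixed distributions.** Each distribution has a basin around equality, so the threshold is about uniformity. Regular distributions, or a different price rule, give global convergence (Theorem 3).

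Section 2 sets up the problem, Section 3 explains the threshold, Section 4 states the results, and Section 5 discusses them. Related work and all proofs are in the appendix.

## 2 Problem setup

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$ and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbb 1_{\mathcal E}]$. Vectors are in boldface. Throughout, $\gamma\in[N-1]$ and
$$g=\gamma+1,\qquad \alpha=\frac{\gamma}{2g},\qquad \beta=\frac{2g}{N},\qquad \kappa=(1-\beta)^+ .$$

### 2.2 Setting

We use the model of [6] with identical agents, and normalize the time saving to $\Delta=1$. Valuations $v_{i,t}$ are i.i.d. across agents and periods. Their density $\nu$ on $[0,1]$ is *admissible*, meaning that it lies between two positive constants. Let $\bar F(x)=\mathbb P(v>x)$.

In period $t$ the $\gamma$ highest bidders win, and $x_{i,t}$ indicates a win. Each winner pays the highest losing bid $p_t$, and the proceeds are shared equally among all agents. Under adaptive karma pacing with step size $\epsilon$, the bids, budgets and multipliers satisfy
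$$b_{i,t}=\min\Big\{\frac{v_{i,t}}{P_{[\underline\mu,\overline\mu]}(\mu_{i,t})},\,k_{i,t}\Big\},\qquad k_{i,t}-k_{i,t+1}=\frac{\mu_{i,t+1}-\mu_{i,t}}{\epsilon}=p_t\Big(x_{i,t}-\frac\gamma N\Big),$$
where $P$ denotes projection. The mean multiplier $\mu_m$ is conserved, so $\boldsymbol\mu_t$ stays in a hyperplane $H$.

As in [6], we take $k_{i,1}\ge(\overline\mu-\mu_{i,1})/\epsilon+1/\underline\mu$. Whenever $\boldsymbol\mu_t\in U=[\underline\mu,\overline\mu]^N$, this gives $k_{i,t}\ge1/\underline\mu$ and hence $b_{i,t}=v_{i,t}/\mu_{i,t}$. For the bids $v_i/\mu_i$, the *expected expenditure* and *expected loss* are
$$Z_i(\boldsymbol\mu)=\mathbb E[p\,x_i],\qquad L_i(\boldsymbol\mu)=Z_i(\boldsymbol\mu)-\frac1N\sum_jZ_j(\boldsymbol\mu).$$
Both are continuous and homogeneous of degree $-1$. A profile is *stationary* if $\boldsymbol L=0$. Its *inequality* is
$$I(\boldsymbol\mu)=\big(\max_i\mu_i-\min_i\mu_i\big)/\mu_m .$$

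An event holds *with overwhelming probability* (w.o.p.) if, for some $c>0$, it has probability at least $1-Te^{-c/\epsilon}$ for all small $\epsilon$ and all horizons $T$.

**Definition 1 (Equalization).** A profile $\boldsymbol\mu_1\in\mathbb R^N_{>0}$ *equalizes* under $\nu$ if the following holds for all sufficiently wide bounds $[\underline\mu,\overline\mu]$. For every $\delta>0$ there is $C$ such that, w.o.p., $\boldsymbol\mu_t\in U$ for all $t\le T$ and $I(\boldsymbol\mu_t)\le\delta$ for all $C/\epsilon\le t\le T$. The *tolerance* of the auction is
$$\sigma(N,\gamma)=\inf\{I(\boldsymbol\mu_1):\ \boldsymbol\mu_1\text{ fails to equalize under some admissible }\nu\}.$$

**Definition 2 (Trap).** A *trap* is a compact set $\mathcal T\subset H\cap\mathbb R^N_{>0}$ with nonempty relative interior and no constant profile, which has the following property. If $U\supset\mathcal T$ and $\boldsymbol\mu_1$ is in the relative interior of $\mathcal T$, then w.o.p. $\boldsymbol\mu_t\in\mathcal T$ for all $t\le T$.

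Taking $T=\lceil\epsilon^{-2}\rceil$ shows that interior points of a trap do not equalize.

## 3 Derivation of the Threshold

**From expenditures to dynamics.** The following form of drift analysis [12] reduces both definitions to sign conditions on $\boldsymbol L$.

**Lemma 1 (Inward Drift).** *Let $V=\max_a\ell_a$ be a maximum of finitely many affine functions, and let $s_0<s_1$. Suppose that $\{\boldsymbol\mu\in H:V\le s_1\}\subset U$, and that on $H$*
$$\nabla\ell_a\cdot\boldsymbol L(\boldsymbol\mu)<0\quad\text{whenever}\quad s_0\le V(\boldsymbol\mu)=\ell_a(\boldsymbol\mu)\le s_1 .$$
*If $V(\boldsymbol\mu_1)<s_1$ and $s>s_0$, there is $C$ such that, w.o.p., $V(\boldsymbol\mu_t)\le s_1$ for all $t\le T$ and $V(\boldsymbol\mu_t)\le s$ for all $C/\epsilon\le t\le T$.*

Choosing $V=I$ and $s_0$ arbitrarily small gives a criterion.

> **(E)** Let $s_1<1$. Suppose that whenever $0<I(\boldsymbol\mu)\le s_1$, an agent with the smallest multiplier has strictly larger expected expenditure than an agent with the largest. Then every profile with $I<s_1$ equalizes.

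**Near ties are unavoidable.** Let $W$ and $Y$ be the $\gamma$-th and $(\gamma+1)$-th highest of the $N$ valuations. A small advantage changes the winners only if $W$ is close to $Y$. Such near ties always carry a definite share of the expected price.

**Lemma 2 (Near Ties).** *For every admissible $\nu$ and every $r\ge1$,*
$$\mathbb E[Y;\,W<rY]\ \ge\ (1-r^{-\alpha})\,\mathbb E[Y].$$

The following informal calculation locates the threshold. Suppose that the extreme multipliers differ by a small fraction $\theta$. By Lemma 2, changes of winners add at least about $\frac{\alpha\theta}{N-1}\mathbb E[Y]$ to the expenditure gap between the most and the least aggressive agent.

In the other direction, with probability about $\frac{\gamma}{N(N-1)}$ the former sets a price that the latter pays, and inflates it by the fraction $\theta$. This subtracts about $\frac{\gamma\theta}{N(N-1)}\mathbb E[Y]$. The ratio of the first effect to the second is $N/(2\gamma+2)$.

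## 4 Analysis of Equalization

### 4.1 Equalization under Every Distribution

**Theorem 1 (Capacity Threshold).** *For all $N\ge2$ and $\gamma\in[N-1]$,*
$$\frac1{15}\Big(1-\frac{2\gamma+2}{N}\Big)^+\ \le\ \sigma(N,\gamma)\ \le\ 15\Big(1-\frac{2\gamma+2}{N}\Big)^+ .$$
*In particular, $\sigma(N,\gamma)>0$ if and only if $N\ge2\gamma+3$. Moreover, $\sigma(N,\gamma)\to1$ as $\gamma/N\to0$.*

The lower bound is proved in Appendix B.3 by exchanging the valuations of the two extreme agents. The calculation of Section 3 ignores that an aggressive agent can set the price while holding a valuation of much lower rank. We bound these outcomes by ones in which that agent wins, up to a binomial tail. The upper bound comes from the traps constructed next.

### 4.2 Persistent Inequality among Identical Agents

**Theorem 2 (Traps).** *Let $\delta>0$.*

*(a) If $N\le2\gamma+1$, there is one admissible density with the following property. For every nonempty $R\subsetneq[N]$ there is a trap on which $I\le\delta$ and every member of $R$ has a smaller multiplier than every non-member.*

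*(b) For all $N$ and $\gamma$, there is an admissible density with a trap on which agent 1 wins with probability at least $1-\delta$.*

*Each of these traps contains a stationary profile.*

The proof is in Appendices B.4 and B.5. It concentrates valuations near the powers of a number $M$ and puts the agents in $R$ one power ahead. The weights are chosen to make the Hölder step in the proof of Lemma 2 asymptotically tight.

Traps also arise from simple distributions.

**Example.** Three commuters share one slot. A trip has value 1 with probability $0.8$ and value 10 otherwise. Agent 1 bids ten times its value, and the others bid their values. The expected price is $0.64+0.36\cdot10=4.24$, so each agent gains about $1.41$.

If agent 1 wins all ties, it pays $4.24$. If it loses all ties, it still wins with probability $0.64+0.072=0.712$, yet it pays only $0.64+0.072\cdot10=1.36$. By Lemma 3 in Appendix B.4, a smoothed version of this distribution has a trap in which agent 1 gets the slot on more than 71% of days.

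### 4.3 Equalization under a Fixed Distribution

Let $h(v)=v\,\nu(v)/\bar F(v)$ be the generalized failure rate.

**Theorem 3 (Local and Global Equalization).** *Let $N$, $\gamma$ and an admissible $\nu$ be arbitrary.*

*(a) There is $\sigma_\nu>0$ such that every profile with $I<\sigma_\nu$ equalizes.*

*(b) If $\nu$ is continuous and $\min\{h,1/2\}$ is nondecreasing, every profile equalizes. This covers continuous densities with nondecreasing $h$ or with nondecreasing virtual value $v-\bar F(v)/\nu(v)$.*

*(c) If winners instead pay the lowest winning bid, every profile equalizes.*

The proof is in Appendix C.

## 5 Discussion

*Welfare implications.* Suppose that the initial profile equalizes, and take $\epsilon=T^{-1/2}$. Then budgets of order $\sqrt T$ suffice, and with probability tending to one no budget constraint or projection ever binds. Since expected costs are continuous in $\boldsymbol\mu$, each agent's average cost tends to its cost under the efficient allocation. In a trap, the welfare loss per period stays bounded away from zero.

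*Comparison to pacing without redistribution.* With a common target expenditure and no karma gains, stationary profiles also have equal $Z_i$. By homogeneity they are rescalings of ours. Our proofs therefore give the same static threshold there: unequal stationary profiles can come arbitrarily close to equality if and only if $N\le2\gamma+2$.

*Discussion of assumptions.* Our traps do not contradict the convergence theorem of [6]. They show that symmetry does not imply its monotonicity assumption, which fails whenever the interior of $U$ contains both a trap and the constant profile of its hyperplane. Traps close to equality use irregular distributions spread over many scales, and Theorem 3(b) shows that some irregularity is necessary. The radius in Theorem 1 is distribution-free, but the constants $c$ and $C$ may depend on $\nu$. We study the dynamics of the strategy and make no claim about incentives to deviate from it.

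*Future work.* The constant 15 is not optimized, and the exact value of $\sigma$ is open for $N\ge2\gamma+3$. It is also open which states dominate beyond the exponential time scale.

## References

[1] S. Afiouni and C. Kroer. Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388, 2026.

[2] N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72, 1995.

[3] I. Anagnostides, I. Gemp, G. Piliouras and K. Spendlove. Chaos in autobidding auctions. arXiv:2602.09118, 2026.

[4] S. Balseiro, O. Besbes and G. Weintraub. Repeated auctions with budgets in ad exchanges: approximations and design. *Management Science* 61, 2015.

[5] S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: regret minimization and equilibrium. *Management Science* 65, 2019.

[6] D. Berriaud, E. Elokda, D. Jalota, E. Frazzoli, M. Pavone and F. Dörfler. To spend or to gain: online learning in repeated karma auctions. *AAMAS*, 2025. arXiv:2403.04057.

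[7] X. Chen, C. Kroer and R. Kumar. The complexity of pacing for second-price auctions. arXiv:2103.13969, 2021.

[8] V. Conitzer, C. Kroer, E. Sodomka and N. Stier-Moses. Multiplicative pacing equilibria in auction markets. *Operations Research* 70, 2022.

[9] E. Elokda, S. Bolognani, A. Censi, F. Dörfler and E. Frazzoli. A self-contained karma economy for the dynamic allocation of common resources. *Dynamic Games and Applications* 14, 2024.

[10] G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour and É. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.

[11] J. Gaitonde, Y. Li, B. Light, B. Lucier and A. Slivkins. Budget pacing in repeated auctions: regret and efficiency without convergence. arXiv:2205.08674, 2022.

[12] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

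[13] R. Paes Leme, G. Piliouras, J. Schneider, K. Spendlove and S. Zuo. Complex dynamics in autobidding systems. arXiv:2406.19350, 2024.

## A Related Work

*Convergence of pacing.* Balseiro and Gur [5] prove convergence under strong monotonicity, and Berriaud et al. [6] adapt this to karma. The closest recent work is by Afiouni and Kroer [1]. They split second-price expenditures into a price effect and a displacement effect, the latter measured by price-weighted near ties. Their convergence conditions require displacement to offset the price effect. These are the two effects of Section 3. We derive the needed comparison from the i.i.d. assumption alone, for any number of winners, and find exactly when this is possible.

Failure-rate conditions like that of Theorem 3(b) were used for uniqueness of equilibria in [4]. Convergence of a first-price rule with equally valuable wins is shown in [10], and welfare bounds that avoid convergence in [11].

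*Multiplicity and complex dynamics.* Second-price pacing equilibria can be non-unique [8] and hard to compute [7]. Autobidders with return-on-spend targets can be bistable, even in symmetric markets, and can cycle or behave chaotically [3, 13]. These constructions use item-specific values, which are correlated across bidders. Our valuations are i.i.d.

*Distribution-free inequalities.* Lemma 2 is in the spirit of the 123 theorem [2], which shows that two i.i.d. variables cannot avoid being close. Its proof uses the standard device of a randomly shifted grid.

## B Proofs of the main Theorems

### B.1 Proof of Lemma 1

By compactness and continuity, there is $b>0$ such that $\nabla\ell_a\cdot\boldsymbol L\le-b$ whenever $s_0\le V\le s_1$ and $\ell_a\ge V-b$. Fix $\zeta>0$ with
$$2\zeta<\min\{s-s_0,\ s_1-s_0,\ s_1-V(\boldsymbol\mu_1)\}.$$
Let $\Phi=\lambda^{-1}\log\sum_ae^{\lambda\ell_a}$. Its gradient is a convex combination of the $\nabla\ell_a$, in which each index with $\ell_a<V-b$ has weight at most $e^{-\lambda b}$. For large $\lambda$ we thus have $V\le\Phi\le V+\zeta$, and $\nabla\Phi\cdot\boldsymbol L\le-b/2$ on the band $s_0\le V\le s_1$.

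Steps have size $O(\epsilon)$ and $\Phi$ has bounded Hessian. On the band, the increment of $\Phi/\epsilon$ is therefore bounded, and its conditional mean is at most $-b/4$ for small $\epsilon$. Hence there are $c_1,c_2>0$ such that, on the band,
$$\mathbb E\big[e^{c_1(\Phi(\boldsymbol\mu_{t+1})-\Phi(\boldsymbol\mu_t))/\epsilon}\mid\text{past}\big]\le e^{-c_2}.$$

Let $\mathscr T$ be the first time with $V>s_1$, and let $m_t=\mathbb E[e^{c_1(\Phi(\boldsymbol\mu_t)-s_0)/\epsilon};\mathscr T\ge t]$. Splitting on whether $V(\boldsymbol\mu_t)\ge s_0$ gives $m_{t+1}\le e^{-c_2}m_t+O(e^{c_1\zeta/\epsilon})$. So
$$m_t\le e^{-c_2(t-1)}e^{c_1(V(\boldsymbol\mu_1)+\zeta-s_0)/\epsilon}+O(e^{c_1\zeta/\epsilon}).$$
By Markov's inequality, $\mathbb P(\mathscr T=t)\le m_te^{-c_1(s_1-s_0)/\epsilon}=O(e^{-c_1\zeta/\epsilon})$. For $t\ge C/\epsilon$ with $C$ large, the first term in the bound on $m_t$ is at most 1. Then also $\mathbb P(\mathscr T\ge t,\ V(\boldsymbol\mu_t)>s)=O(e^{-c_1\zeta/\epsilon})$. A union bound over $t\le T$ concludes. ∎

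### B.2 Proof of Lemma 2

Let $r>1$. Given the $(\gamma+2)$-th highest valuation, if there is one, the $g$ higher valuations form an ordered i.i.d. sample. It therefore suffices to treat $g$ i.i.d. atomless variables in $(0,1]$, of which $Y$ and $W$ are the two smallest.

For $\omega\in[0,1)$, let $[v]_\omega$ be the largest number $r^{k+\omega}\le v$ with $k\in\mathbb Z$. Then $\int_0^1[v]_\omega\,d\omega$ is a constant multiple of $v$. Also, $W\ge rY$ implies $[W]_\omega>[Y]_\omega$. So it suffices to prove, for each $\omega$,
$$\mathbb E\big[[Y]_\omega;\,[W]_\omega>[Y]_\omega\big]\le r^{-\alpha}\,\mathbb E\big[[Y]_\omega\big].$$

Put $u_k=\mathbb P(v\ge r^{k+\omega})$, $\rho=r^{-1/g}$ and $\Sigma=\sum_kr^ku_k^g<\infty$. Then $\sum_kr^ku_{k+1}^g=\rho^g\Sigma$, and Hölder's inequality gives $\sum_kr^ku_ku_{k+1}^\gamma\le\rho^\gamma\Sigma$. Up to the common factor $r^\omega$, the two expectations are
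$$g\sum_kr^k(u_k-u_{k+1})u_{k+1}^\gamma\le g\rho^\gamma(1-\rho)\Sigma\qquad\text{and}\qquad\sum_kr^k(u_k^g-u_{k+1}^g)=(1-\rho^g)\Sigma .$$
By the AM–GM inequality, their ratio is at most $g\rho^\gamma/(1+\rho+\dots+\rho^\gamma)\le\rho^{\gamma/2}=r^{-\alpha}$. ∎

### B.3 Lower Bounds in Theorem 1

Assume $N\ge2\gamma+3$, so that $N\ge5$ and $\kappa\ge1/N$. We verify (E). Write $a_k=1/\mu_k$. After relabelling and rescaling, $1=a_N\le a_k\le a_1=M$ with $M>1$. Put $\theta=1-1/M$, and note that $\theta\le I(\boldsymbol\mu)$ and $p\ge Y$.

Call $2,\dots,N-1$ the *middle* agents. Let $A$ and $B$ be their $(\gamma-1)$-th and $\gamma$-th highest bids, with $A=\infty$ if $\gamma=1$.

**Exchanging two valuations.** Let $X=x_1-x_N$. Primes denote quantities after $v_1$ and $v_N$ are exchanged. The exchange preserves $Y$, $A$, $B$ and the law of the valuations.

Consider an outcome with $v_N>v_1$. Then $X'\ge0$. If also $X\ge0$, the sum $(p-Y)X+(p'-Y)X'$ is nonnegative. If $X=-1$, then $\max\{B,Mv_1\}<\min\{A,v_N\}$, so $X'=1$, and the sum equals
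$$p'-p=\max\{B,v_1\}-\max\{B,Mv_1\}.$$
This is at least $-(M-1)v_1$, and it vanishes unless $Mv_1>B$. Let $\mathcal E$ be the event that agent $N$ wins and agent 1 sets the price. Integrating over $\{v_N>v_1\}$ gives
$$Z_1-Z_N\ \ge\ G-(M-1)\,\mathbb E[v_1;\mathcal E],\qquad G:=\mathbb E[YX].\tag{1}$$

**Lower bound on $G$.** Let $x_i^0$ indicate that $v_i$ is among the $\gamma$ highest valuations. Then $x_1\ge x_1^0$ and $x_N\le x_N^0$. By symmetry $G=G_1+G_N$, where
$$G_1=\mathbb E[Y(x_1-x_1^0)]\ge0,\qquad G_N=\mathbb E[Y(x_N^0-x_N)]\ge0 .$$
If agent 1 holds $Y$, agent $k$ holds $W$, and $W<(M/a_k)Y$, then agent 1 wins. If agent $N$ holds $W$, agent $k$ holds $Y$, and $W<a_kY$, then agent $N$ loses. Ranks are independent of the order statistics, so Lemma 2 gives
$$G\ge\frac{\mathbb E[Y]}{N(N-1)}\sum_{k=1}^N\Big[1-(M/a_k)^{-\alpha}+1-a_k^{-\alpha}\Big]\ge\frac{1-M^{-\alpha}}{N-1}\,\mathbb E[Y]\ge\frac{\alpha\theta\,\mathbb E[Y]}{N-1}=:G_0 .\tag{2}$$
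The terms that pair an agent with itself are zero. The second inequality uses $(1-y)+(1-z)\ge1-yz$ on $[0,1]^2$, and the third uses $(1-\theta)^\alpha\le1-\alpha\theta$.

**Upper bound on the price effect.** On $\mathcal E$ we have $x_N^0=1$ and $v_1\le Y$. The outcomes with $v_1=Y$ contribute
$$(M-1)\,\mathbb E[v_1;\mathcal E,\,v_1=Y]\le(M-1)\frac{\gamma\,\mathbb E[Y]}{N(N-1)}=\beta MG_0.\tag{3}$$

Let $\mathcal Q$ be the event that at least $\gamma$ middle valuations exceed $v_1$ and at most $\gamma-1$ middle bids exceed $Mv_1$. Put $q=\mathbb P(\mathcal Q\mid v_1)$ and $w=\bar F(Mv_1)$. The event $\mathcal Q$ does not involve $v_N$, and we use three facts.

- $\mathcal E\cap\{v_1<Y\}\subset\mathcal Q\cap\{v_N>Mv_1\}$. Hence $\mathbb E[v_1;\mathcal E,\,v_1<Y]\le\mathbb E[v_1wq]$.
- On $\mathcal Q\cap\{v_N<Mv_1\}$ we have $x_1=1$, $x_1^0=0$ and $Y\ge v_1$. Hence $\mathbb E[v_1(1-w)q]\le G_1\le G$.
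- Given $v_1$, each middle bid exceeds $Mv_1$ with probability at least $w$. Hence $q\le\mathbb P(\mathrm{Bin}(N-2,w)\le\gamma-1)$.

Fix $w_*\in[g/N,1)$, define $v_*$ by $\bar F(v_*)=w_*$, and let
$$\Theta=\sup_{z\in[w_*,1]}z\,\mathbb P(\mathrm{Bin}(N-2,z)\le\gamma-1).$$
The median of $\mathrm{Bin}(N,w_*)$ is at least $\lfloor Nw_*\rfloor\ge g$, so $\mathbb E[Y]\ge v_*/2$. The event $w>w_*$ means $Mv_1<v_*$. It has probability at most $1-w_*$, and on it $(M-1)v_1\le\theta v_*$. Splitting on this event gives
$$(M-1)\,\mathbb E[v_1wq]\le\frac{(M-1)w_*}{1-w_*}\,G+2\theta(1-w_*)\Theta\,\mathbb E[Y].\tag{4}$$

We now combine (1)–(4) and use $\alpha\ge1/4$. Provided that $(M-1)w_*\le1-w_*$,
$$\frac{Z_1-Z_N}{G_0}\ \ge\ 1-\beta M-\frac{(M-1)w_*}{1-w_*}-8N(1-w_*)\Theta.\tag{5}$$

**The bound $\sigma\ge\kappa/15$.** Let $I\le\kappa/15$, so that $M-1\le\kappa/14$. Take $w_*=0.9$, which meets the proviso. For $k\le\gamma-1\le(N-5)/2$,
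$$0.9^k\,0.1^{N-2-k}=0.3^{N-2}\,3^{2k-N+2}\le0.3^{N-2}/27 .$$
Summing with binomial coefficients gives $\Theta\le0.6^{N-2}/27$. The quantity $0.8N^2\,0.6^{N-2}/27$ equals $0.16$ at $N=5$ and decreases afterwards. So the last term subtracted in (5) is at most $0.16/N\le0.16\kappa$, and
$$\frac{Z_1-Z_N}{G_0}\ge\kappa-10(M-1)-0.16\kappa>0 .$$
Criterion (E) now gives $\sigma\ge\kappa/15$.

**The limit $\gamma/N\to0$.** Fix $s_1<1$ and let $I\le s_1$, so that $M\le1/(1-s_1)$. Here $\beta\to0$, and we take $w_*=\sqrt\beta$. For $z\ge w_*$ we have $(N-2)z\ge2\gamma$ and $Nz\ge4/\sqrt\beta$. Chernoff's bound then gives
$$N\Theta\le\sup_{y\ge4/\sqrt\beta}y\,e^{-(y-2)/8}\to0 .$$
The proviso eventually holds, and the right side of (5) tends to 1 uniformly. Hence $\liminf\sigma\ge1$. ∎

### B.4 Constructing Traps

Fix $M>1$ and a nonempty $R\subsetneq[N]$, with indicator vector $\boldsymbol e$. Let $J_1,\dots,J_N$ be i.i.d. integers whose support is finite and contains 0 and 1. In the *lattice auction*, agent $i$ bids $M^{J_i+e_i}$. Let $\Lambda^+$ and $\Lambda^-$ be the total expected karma loss of $R$ when ties between the two classes go for and against $R$, respectively.

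**Lemma 3 (Smoothing).** *If $\Lambda^-<0<\Lambda^+$, some admissible density has a trap that contains a stationary profile and is arbitrarily close to $(M^{-e_i})_i$. On it, each member of $R$ wins at least as often as in the lattice auction with ties against $R$ and uniform within classes, up to an arbitrarily small error. One density serves all $R$ that satisfy the hypothesis.*

*Proof.* Rank tied agents in the lattice auction by $\xi_i+\Gamma_i$, where the $\Gamma_i$ are independent standard normals. Let $\hat L_i(\boldsymbol\xi)$ be the resulting expected loss. It is continuous and unchanged when a constant is added to all coordinates.

It is also strictly decreasing in $\xi_j$ for $j\ne i$. Indeed, the price does not depend on $\boldsymbol\xi$, raising $\xi_j$ can only take wins from $i$, and all $N$ bids tie with positive probability.

As $z\to\pm\infty$, the sum $\sum_{i\in R}\hat L_i(z\boldsymbol e)$ tends to $\Lambda^\pm$. It therefore vanishes at some $\boldsymbol\xi^\circ=z\boldsymbol e$. Losses are equal within each class and sum to zero, so $\hat{\boldsymbol L}(\boldsymbol\xi^\circ)=0$.

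For small $\eta>0$ and $\boldsymbol y\in[-1,1]^N$, set
$$v_i=M^{J_i}e^{\eta\Gamma_i},\qquad\mu_i^\circ=M^{-e_i}e^{-\eta\xi_i^\circ},\qquad\mu_i=\mu_i^\circ(1-\eta y_i).$$
Agent $i$ then bids $M^{J_i+e_i}\exp\{\eta(\Gamma_i+\xi_i^\circ+y_i+O(\eta))\}$. Along any sequence with $\eta\to0$ and $\boldsymbol y$ convergent, the winners and the price converge almost surely to those of the lattice auction. By dominated convergence, $\boldsymbol L(\boldsymbol\mu)\to\hat{\boldsymbol L}(\boldsymbol\xi^\circ+\boldsymbol y)$ uniformly in $\boldsymbol y$. The winning probabilities converge likewise.

Let $H$ be the hyperplane through $\boldsymbol\mu^\circ$, let $V=\|\boldsymbol y\|_\infty$, and let $\mathcal T=\{\boldsymbol\mu\in H:V\le1\}$. On $H$ we have $\min_jy_j\le0\le\max_jy_j$. If $y_i=V\in[1/2,1]$ and $\min_jy_j\le0$, then
$$\hat L_i(\boldsymbol\xi^\circ+\boldsymbol y)=\hat L_i(\boldsymbol\xi^\circ+\boldsymbol y-y_i\boldsymbol 1)>\hat L_i(\boldsymbol\xi^\circ)=0 .$$
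Symmetrically, $\hat L_i<0$ if $-y_i=V\in[1/2,1]$ and $\max_jy_j\ge0$. These sets of $\boldsymbol y$ are compact and independent of $\eta$, so $L_i$ has the same signs on them for small $\eta$. Since $\nabla y_i\cdot\boldsymbol L=-L_i/(\eta\mu_i^\circ)$, this is the hypothesis of Lemma 1 with $s_0=1/2$ and $s_1=1$.

To make the density admissible, condition $v$ on $v\le\bar v$ for a large $\bar v$, divide by $\bar v$, and mix in a small weight of the uniform distribution. The division scales $\boldsymbol L$ by a constant. The other two steps change $\boldsymbol L$ and the winning probabilities arbitrarily little, uniformly on $\mathcal T$. The signs are preserved, so $\mathcal T$ is a trap by Lemma 1. The same parameters work for finitely many $R$.

Finally, the profiles of $\mathcal T$ that are constant on each class form a segment. At its endpoints $\sum_{i\in R}L_i$ has opposite signs, so the segment contains a stationary profile. ∎

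By homogeneity, these traps can be rescaled to any mean multiplier.

### B.5 Proof of Theorem 2 and Upper Bounds in Theorem 1

Fix $\tau>0$, and put $\rho=e^{-\tau}$ and $M=e^{g\tau}$. Let $J$ take values in $\{0,\dots,m\}$ with $\mathbb P(J\ge k)=\rho^k$. Write $\phi=|R|/N$. We compute $\Lambda^\pm$ as $m\to\infty$, with all other parameters fixed.

Consider the price $M^k$ for $1\le k\le m-1$, and let $S$ be the set of agents bidding at least $M^k$. A given set of size $g$ with $j$ members in $R$ equals $S$ with probability $\rho^{kg-j}(1+O(\rho^k))$. Larger sets have total probability $O(\rho^{k(g+1)})$. Since $M^k\rho^{kg}=1$, these errors contribute $O(1)$ in total. So do the prices with $k\in\{0,m,m+1\}$.

Given $S$ of size $g$, each member independently bids exactly $M^k$ with probability $1-\rho$. The price is thus $M^k$ with probability $1-\rho^g$, and in that case exactly one member of $S$ loses. The loser is in $R$ with conditional probability
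$$\pi^-(j)=\frac{1-\rho^j}{1-\rho^g}\qquad\text{or}\qquad\pi^+(j)=1-\pi^-(g-j),$$
according to whether ties go against or for $R$. Therefore
$$\Lambda^\pm=m\binom Ng(1-\rho^g)\lambda^\pm+O(1),\qquad\lambda^\pm=\mathbb E\big[e^{j\tau}\big(j-\gamma\phi-\pi^\pm(j)\big)\big],$$
where $j=|S\cap R|$ for a uniformly random $g$-subset $S$. Lemma 3 applies for large $m$ whenever $\lambda^-<0<\lambda^+$.

**Arbitrary classes.** As $\tau\to0$,
$$\pi^\pm(j)=\frac jg\mp\frac{j(g-j)}{2g}\tau+O(\tau^2).$$
The hypergeometric moments are
$$\mathbb E[j]=g\phi,\qquad\operatorname{Var}j=g\phi(1-\phi)\frac{N-g}{N-1},\qquad\mathbb E[j(g-j)]=g\gamma\phi(1-\phi)\frac N{N-1}.$$
Substituting gives
$$\lambda^\pm=\tau\Big(\frac\gamma g\operatorname{Var}j\pm\frac{\mathbb E[j(g-j)]}{2g}\Big)+O(\tau^2)=\tau\,\frac{\gamma\phi(1-\phi)}{N-1}\Big(N-g\pm\frac N2\Big)+O(\tau^2).$$
If $N<2g$, then $\lambda^-<0<\lambda^+$ for all $R$ and all small $\tau$. The profile $(M^{-e_i})_i$ has $I\le M-1$, which tends to 0 with $\tau$. This proves Theorem 2(a).

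**A single advantaged agent.** For $R=\{1\}$ we have $j=1$ with probability $\beta/2\le1$, and $j=0$ otherwise. Let $Q=\frac{g(1-\rho^\gamma)}{\gamma(1-\rho^g)}$, which exceeds 1. Then
$$\frac N\gamma\lambda^-=Q-1-\frac\beta2(e^\tau-1),\qquad\frac N\gamma\lambda^+=e^\tau Q-1-\frac\beta2(e^\tau-1)>0 .$$
The function $\psi(x)=\coth x-1/x$ is the derivative of $\log(\sinh(x)/x)$, and it increases from 0 to 1. Hence
$$\log Q=\frac\tau2-\int_{\gamma\tau/2}^{g\tau/2}\psi(x)\,dx<\frac\tau2\big(1-\psi(\gamma\tau/2)\big).$$
By convexity, $1+\frac\beta2(e^\tau-1)\ge e^{\beta\tau/2}$. Since $1-\kappa\le\beta$, we obtain $\lambda^-<0$ whenever $\psi(\gamma\tau/2)\ge\kappa$.

This condition holds for all large $\tau$. Agent 1 has the strictly highest lattice bid whenever all other agents draw $J=0$, which has probability $(1-e^{-\tau})^{N-1}\to1$. This proves Theorem 2(b).

**Conclusion.** Put $x=\gamma\tau/2$, so that $M\le e^{4x}$. The profile $(1/M,1,\dots,1)$ has $I<\frac N{N-1}(1-1/M)$. Therefore
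$$\sigma(N,\gamma)\le\frac N{N-1}\big(1-e^{-4x}\big)\qquad\text{for every }x>0\text{ with }\psi(x)\ge\kappa.\tag{6}$$
If $\kappa=0$, letting $x\to0$ gives $\sigma=0$.

If $\kappa>0$, then $N\ge5$, and we choose $x$ with $\psi(x)=\kappa$. The expansion $\psi(x)=\sum_{k\ge1}2x/(x^2+k^2\pi^2)$ gives $\psi(x)\ge\frac{x/3}{1+x^2/\pi^2}$. For $x\le1$ it follows that
$$1-e^{-4x}\le\frac{4x}{1+2x}\le12\psi(x).$$
For $x>1$ we have $1-e^{-4x}<1<12\psi(1)\le12\psi(x)$. In both cases (6) yields $\sigma\le\frac54\cdot12\kappa=15\kappa$.

Finally, (6) gives $\sigma\le N/(N-1)$. Together with Appendix B.3, this shows that $\sigma\to1$ as $\gamma/N\to0$. ∎

## C Proofs of the Supplementary Results

We prove Theorem 3. Write $a_k=1/\mu_k$, $u_k(x)=\bar F(x/a_k)$ and $f_k=-u_k'$. Fix $i,j$ with $a_i>a_j$, and let $D=u_i-u_j\ge0$.

Let $A$ and $B$ be the $(\gamma-1)$-th and $\gamma$-th highest bids of the other $N-2$ agents, with $A=\infty$ if $\gamma=1$ and $B=0$ if $\gamma=N-1$. Agent $i$ faces the competing bid $d_i=\operatorname{median}(B,b_j,A)$, and $Z_i=\mathbb E[d_iu_i(d_i)]$. Subtracting the same expression for $j$ gives
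$$Z_i-Z_j=\mathbb E\Big[BD(B)+\int_B^Ax\,(u_if_j-u_jf_i)\,dx\Big].\tag{7}$$

### C.1 Local Equalization

Substitute $u_if_j-u_jf_i=Df_j+u_jD'$ in (7) and integrate the second term by parts. This gives
$$Z_i-Z_j=\mathbb E[d_iD(d_i)]+\int C_{ij}D\,(xf_j-u_j)\,dx,$$
where $C_{ik}(x)$ is the probability that exactly $\gamma-1$ agents other than $i$ and $k$ bid above $x$. The density of $d_i$ is $\sum_{k\ne i}C_{ik}f_k$.

Let $\boldsymbol a\to\boldsymbol 1$. By continuity of dilations in $L^2$, we have $f_k\to\nu$ and $D/\log(a_i/a_j)\to x\nu$ in $L^2$. Also $C_{ik}\to C_0=\binom{N-2}{\gamma-1}\bar F^{\gamma-1}(1-\bar F)^{N-g}$ uniformly. Hence
$$\frac{Z_i-Z_j}{\log(a_i/a_j)}\to\int_0^1C_0\,x\nu\,(Nx\nu-\bar F)\,dx=N\int_0^1C_0\Big(x\nu-\frac{\bar F}N\Big)^2dx+\int_0^1C_0\Big(x\nu\bar F-\frac{\bar F^2}N\Big)dx .$$
The first term on the right is positive, because $x\nu<\bar F/N$ near 0. The second equals
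$$\frac\gamma{N(N-1)}\Big(\mathbb E[Y]-\frac gN\int_0^1\mathbb P(\text{exactly }g\text{ valuations exceed }x)\,dx\Big),$$
which is nonnegative since the integrand is at most $\mathbb P(Y>x)$. So (E) holds for some $s_1>0$, which proves (a). ∎

### C.2 Global Equalization

For (b) and (c) it suffices to show that $a_i>a_j$ always implies $Z_i>Z_j$. Lemma 1 then applies with $s_1=1$, any $s_0\in(0,1)$, and
$$V=\max_k\max\Big\{\frac{\mu_k-\mu_m}{\overline\mu-\mu_m},\ \frac{\mu_m-\mu_k}{\mu_m-\underline\mu}\Big\}.$$

**Part (b).** The integrand in (7) vanishes beyond $a_j$. On $(0,a_j)$ it equals $\varphi\ell'$, where $\varphi=xu_j^2$ and $\ell=u_i/u_j$. We have
$$\varphi'=u_j^2\big(1-2h(x/a_j)\big),\qquad\log\ell(x)=\int_{x/a_i}^{x/a_j}h(v)\,\frac{dv}v .$$
Let $x_0=a_j\sup\{v:h(v)<1/2\}$, which lies in $(0,a_j)$ by admissibility. By hypothesis, $\ell$ is nondecreasing on $(0,x_0]$, while $\ell\ge\ell(x_0)$ and $\varphi'\le0$ on $[x_0,a_j)$. For $x_0\le y<z<a_j$, integration by parts gives
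$$\int_y^z\varphi\ell'\,dx\ge-\varphi(y)\big(\ell(y)-\ell(x_0)\big).$$
The right side is zero for $y=x_0$ and is always at least $-yD(y)$. So the bracket in (7) is nonnegative.

On the event $B<x_0$, which has positive probability, the bracket is at least $BD(B)+\int_B^{\min\{A,x_0\}}\varphi\ell'\,dx$. The first term is positive if $B>0$. The second is positive if $B=0$, since $\ell(0+)=1<\ell(x)$ for $x>0$. Hence $Z_i>Z_j$.

It remains to check the claim about virtual values. Suppose that $v(1-1/h(v))$ is nondecreasing and $h(v')<1$. For $v<v'$ we get $v(1/h(v)-1)\ge v'(1/h(v')-1)>0$, so $h(v)\le h(v')$. Thus $\min\{h,1\}$ is nondecreasing, and so is $\min\{h,1/2\}$.

**Part (c).** If $j$ wins and $i$ loses, the price is $\min\{A,a_jv_j\}$. After their valuations are exchanged, $i$ wins, $j$ loses, and the price is $\min\{A,a_iv_j\}$, which is no smaller. Hence $Z_i\ge Z_j$.

With positive probability, $v_i$ and $v_j$ are small and nearly equal, exactly $\gamma-1$ other agents bid well above both, and the rest bid well below both. Then $i$ wins and $j$ loses both before and after the exchange, so the inequality is strict. ∎
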